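# Convergence of componentwise Hastings algorithms: a short counterexample and a short repair

Claude

*Autonomous unpublished manuscript*

## Abstract

Levine, Yu, Hanley and Nitao (2005) state that an adaptive componentwise Hastings sampler converges in total variation whenever its tuning rules converge and the limiting sampler is ergodic. This statement is false, so it cannot be proved at its published strength. Its failure goes back to an example of Łatuszyński, Roberts and Rosenthal (2013). We give a simpler disproof, which rests on one supermartingale identity. We then give a short proof of the corrected theorem: under the original hypotheses, the sampler converges if and only if no mass escapes to sets of vanishing target probability. For fixed proposals, this condition holds if the limiting sampler is geometrically ergodic with a finite drift function. It also holds if the deviations of the mean selection probabilities from their limit are square summable. Our counterexample shows that no larger power can replace the square.

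*Keywords:* Markov chain Monte Carlo; Adaptive sweep strategies; Random proposal distributions; Ergodicity; Birth and death chains

## 1. Introduction

Many Markov chain Monte Carlo (MCMC) routines sample a distribution $\pi$ by updating one randomly selected component at a time. Their efficiency depends on the selection probabilities and the proposal distributions, and it is natural to tune both during the run. Levine et al. (2005), henceforth LYHN, develop such samplers. Their Theorems 3.1, 4.1 and 4.2 assert that the law $\mu_t$ of the $t$th variate converges to $\pi$ provided that the tuning converges and the limiting sampler is ergodic.

**These three theorems are false as stated.** Łatuszyński et al. (2013) refute the corresponding claim of Levine and Casella (2006) for the Gibbs sampler, which is a special case of the Hastings sampler. They construct a time-dependent sweep on a staircase and devote a separate section to proving that it escapes to infinity with positive probability. Li and Rosenthal (2018) take up the question of whether this probability can be made one.

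Correct convergence theorems need a stability assumption. Roberts and Rosenthal (2007) introduce the containment condition and argue by coupling. Fort et al. (2011) weaken that condition, and Chotard (2026) derives it from tightness and continuity. Łatuszyński et al. (2013) and Chimisov et al. (2018) treat adaptive random scans under uniform ergodicity or drift conditions.

To motivate our approach, consider selection probabilities that depend only on the current state. The sampler is then an ordinary Markov chain. If the probabilities tend to a limit at infinity and the chain is transient, they converge along almost every path. Transience thus supplies the hypothesis of LYHN and contradicts their conclusion at the same time. We keep the staircase of Łatuszyński et al. (2013), but this observation removes the need for a time schedule.

The repair is also short. We compare the last $n$ steps of the sampler with $n$ steps of a fixed kernel, an idea due to Roberts and Rosenthal (2007). Since the kernels here have a fixed limit, a telescoping sum replaces the coupling, and the resulting condition is necessary as well as sufficient. Its sufficiency is close in substance to their containment theorem. Our proofs use only textbook facts about integration, martingales and countable Markov chains.

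Section 2 fixes notation. Sections 3 and 4 state the corrected theorems for adaptive scans and random proposals. Section 5 works out the counterexamples, and Section 6 discusses the gap in the original argument. The convergence proofs are in Appendix A.

## 2. Hastings algorithm

Let $\pi$ be a density on a product of $d$ standard Borel spaces, each with a $\sigma$-finite reference measure such as Lebesgue or counting measure. All chains start in $S=\{\pi>0\}$, with initial law $\mu_0$. We write $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$, $\mu(\phi)=\int\phi\,d\mu$, and $|\cdot|$ for the $\ell^1$ norm of a vector.

An update of component $i$ proposes a state $y$, differing from $x$ only in that component, from a density $q_i(y\mid x)$. Accepted proposals have density
$$
\tilde q_i(x,y)=\min\Big\{q_i(y\mid x),\ \frac{\pi(y)}{\pi(x)}\,q_i(x\mid y)\Big\},
$$
so the kernel of the update is
$$
P_i(x,A)=1_A(x)+\int \tilde q_i(x,y)\{1_A(y)-1_A(x)\}\,dy(i). \tag{1}
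$$
Selection probabilities $\mathbf a=(a_1,\dots,a_d)$ give the kernel $P=\sum_i a_iP_i$.

Put $m_n(x)=\|P^n(x,\cdot)-\pi\|$. We call $P$ *ergodic* if $m_n\to0$ at every point of $S$, and *uniformly ergodic* if the convergence is uniform. We call it *geometrically ergodic with a finite drift function* if
$$
PV\le\lambda V+b,\qquad m_n\le C\rho^nV \tag{2}
$$
for some $V:S\to[1,\infty)$, $\lambda,\rho\in(0,1)$ and finite $b,C$ (compare Meyn and Tweedie, 1993, Chapter 15).

## 3. Adaptive scan Hastings algorithms

### 3.1. Adaptive sweep strategy

We first keep the proposals fixed. Let $f$ and $f^{(t)}$ be probability densities, with respect to a common measure, on the probability vectors with positive entries.

**Algorithm 3.1.** Adaptive scan (LYHN)

1. `Draw` $X^{(0)}\sim\mu_0$.
2. For $t=1,2,\dots$

   a. `Draw` $\boldsymbol\alpha^{(t)}\sim f^{(t)}(\cdot\mid X^{(0)},\dots,X^{(t-1)})$.

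   b. `Set` $I_t=i$ with probability $\alpha_i^{(t)}$.

   c. `Draw` $X^{(t)}\sim P_{I_t}(X^{(t-1)},\cdot)$.

Let $\mu_t$ be the law of $X^{(t)}$. Let $\mathbf a^{(t)}$ and $\mathbf a$ be the means of $f^{(t)}$ and $f$, so that every $a_i>0$. The hypothesis missing from LYHN is that no mass escapes:
$$
\lim_{n\to\infty}\ \limsup_{t\to\infty}\ \mu_t(A_n)=0\quad\text{whenever }\pi(A_n)\to0. \tag{E}
$$
On a countable space, (E) is just tightness of $\{\mu_t\}$.

**Theorem 3.1.** *Suppose that*

a. *along almost every run, $f^{(t)}\to f$ almost everywhere; and*

b. *the limiting kernel $P=\sum_i a_iP_i$ is ergodic.*

*Then $\|\mu_t-\pi\|\to0$ if and only if* (E) *holds.*

Informally, the adaptive sampler eventually imitates $P$ over any window of fixed length. A long window brings it close to $\pi$ unless it starts where $P$ is slow, and (E) makes such starts rare.

By Scheffé's lemma, condition (a) gives $\mathbf a^{(t)}\to\mathbf a$ almost surely. We use (a) only in this way. The results of this section therefore also cover rules $\boldsymbol\alpha^{(t)}(X^{(0)},\dots,X^{(t-1)})$ that converge almost surely to a fixed positive vector.

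### 3.2. Checkable conditions

Condition (E) concerns the adaptive process itself. It follows from a condition on the limiting sampler alone, or from a condition on the speed of tuning.

**Theorem 3.2.** *Suppose that* (a) *and* (b) *of Theorem 3.1 hold, together with either*

c. *$P$ satisfies* (2)*; or*

c′. *$\sum_t|\mathbf a^{(t)}-\mathbf a|^2<\infty$ almost surely.*

*Then $\|\mu_t-\pi\|\to0$.*

Case (c) is a drift argument of the kind used by Fort et al. (2011) and Chimisov et al. (2018). Case (c′) needs no rate of ergodicity. Its proof adapts the absolute continuity criterion of Kakutani (1948) and Kabanov et al. (1977).

## 4. Random proposal distributions

Now let the proposals $q_i(y\mid x;\gamma)$ carry a parameter, and write $P_{i,\gamma}$ for the kernel (1). At iteration $t$ we first draw $\gamma^{(t)}$ from a probability density $g^{(t)}$ determined by the past. We then run step 2 of Algorithm 3.1 with $P_{i,\gamma^{(t)}}$ in place of $P_i$.

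**Theorem 4.1.** *Suppose that*

a. *along almost every run, $f^{(t)}\to f$ almost everywhere;*

b. *along almost every run, $g^{(t)}\to g$ almost everywhere, for a fixed probability density $g$; and*

c. *$P=\sum_i a_i\int P_{i,\gamma}\,g(\gamma)\,d\gamma$ is ergodic.*

*Then $\|\mu_t-\pi\|\to0$ if and only if* (E) *holds. If $P$ is uniformly ergodic, both statements hold.*

The equicontinuity that LYHN assume for this theorem is not needed. It does enter when $\boldsymbol\alpha^{(t)}$ and $\gamma^{(t)}$ are functions of the past variates.

**Theorem 4.2.** *Suppose that*

a. *$\boldsymbol\alpha^{(t)}\to\boldsymbol\alpha$ almost surely, for a fixed probability vector $\boldsymbol\alpha$;*

b. *$\gamma^{(t)}\to\gamma$ almost surely, for a fixed $\gamma$;*

c. *$P=\sum_i\alpha_iP_{i,\gamma}$ is ergodic; and*

d. *there is a function $\omega(r)\to0$, as $r\to0$, such that*
$$|q_i(y\mid x;\gamma')-q_i(y\mid x;\gamma)|\le\omega(r)$$
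*for all $i$, all $|\gamma'-\gamma|\le r$, and all $x,y\in S$ with $(x,y(i))$ outside a fixed null set.*

*Then $\|\mu_t-\pi\|\to0$ if and only if* (E) *holds.*

Condition (d) is the equicontinuity condition of LYHN, imposed only at $\gamma$. We read their "almost everywhere" as referring to a single null set.

## 5. Staircase target distributions

Let $S$ consist of the pairs of positive integers with $x(1)-x(2)\in\{0,1\}$:
$$(1,1),\ (2,1),\ (2,2),\ (3,2),\ \dots$$
Label a state by $k=x(1)+x(2)\ge2$, and let $k_t$ be the label of $X^{(t)}$. At each state, one component can change the label only to $k+1$. We call it *ascending*; it is the first component for even $k$ and the second for odd $k$. The other component can change the label only to $k-1$, and cannot move at $k=2$.

### 5.1. State-dependent sweep

Take $\pi(k)=1/\{k(k-1)\}$. Update the selected component by the Metropolis rule, proposing $\pm1$ with equal probabilities. At state $k$, select the ascending component with probability
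$$
u_k=\frac12+\frac{k}{k^2+1}=\frac{(k+1)^2}{2(k^2+1)}.
$$

**Theorem 5.1.** *For this sampler, with any initial law,*

a. *$\boldsymbol\alpha^{(t)}\to\boldsymbol\alpha=(\frac12,\frac12)$ almost surely, and $\mathbb E\sum_t|\boldsymbol\alpha^{(t)}-\boldsymbol\alpha|^p<\infty$ for every $p>2$;*

b. *the sampler with fixed probabilities $\boldsymbol\alpha$ is ergodic; and*

c. *$k_t\to\infty$ almost surely, and $\|\mu_t-\pi\|\to1$.*

*Proof.* The fixed sampler is irreducible and aperiodic with stationary law $\pi$, which gives (b).

The adaptive sampler moves up and down with probabilities
$$
\beta_k=\frac{u_k}{2}\cdot\frac{k-1}{k+1}=\frac{k^2-1}{4(k^2+1)},\qquad
\delta_k=\frac{1-u_k}{2}=\frac{(k-1)^2}{4(k^2+1)},
$$
except that $\delta_2=0$. For $k\ge3$,
$$
\beta_k\Big(\frac1k-\frac1{k+1}\Big)=\delta_k\Big(\frac1{k-1}-\frac1k\Big),
$$
so $1/k_t$ is a positive supermartingale. By the maximal inequality, the chain started at $k+1$ ever reaches $k$ with probability at most $k/(k+1)$. Each visit to $k$ is therefore the last with probability at least $\beta_k/(k+1)$. As $\beta_k\ge3/20$,
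$$
\sum_t\mu_t(k)\le\frac{k+1}{\beta_k}\le10k. \tag{3}
$$
Thus each state is visited finitely often and $\mu_t(k)\to0$, which gives (c). Finally, $|\boldsymbol\alpha^{(t+1)}-\boldsymbol\alpha|\le2/k_t$, so (a) follows from (3) and $\sum_k k^{1-p}<\infty$. ∎

Since the proposals do not depend on any $\gamma$, this refutes Theorem 4.2 of LYHN. It also shows that the exponent in Theorem 3.2(c′) cannot be raised. The following remarks cover the other statements and readings.

- *Random selection probabilities.* Take the vector above as $\mathbf a^{(t)}$ and draw $\alpha_1^{(t)}\sim\mathrm{Beta}(2a_1^{(t)},2a_2^{(t)})$. The law of the chain is unchanged, and these densities converge pointwise to the uniform density. This refutes Theorem 3.1 of LYHN and, with $g^{(t)}=g$, their Theorem 4.1.

- *Products of marginals.* LYHN write $\mu_t$ as an integral against the product of the earlier marginals. That formula is exact here, because the rule depends only on the current state. By (3) and the Borel–Cantelli lemma, $k_t\to\infty$ almost surely under the product measure too.

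- *Continuous targets.* Spread each mass $\pi(k)$ uniformly over a unit square centred at its state. Propose the selected component uniformly on the two neighbouring unit intervals. The labels evolve as before. The fixed sampler stays ergodic: both components eventually move, and the position within the square is then uniform and independent of the labels.

### 5.2. Time-dependent sweep

It does not help to require that the selection probabilities converge uniformly over all histories.

**Theorem 5.2.** *Suppose that, once selected at state $k$, the ascending component moves with probability $v_k^+$ and the other component with probability $v_k^-$, where*

a. *$v_k^+>0$ for $k\ge2$ and $v_k^->0$ for $k\ge3$; and*

b. *$v_k^-/v_k^+\to1$.*

*Then there is a nonrandom, nonincreasing sequence $\varepsilon_t\to0$ in $(0,\frac12)$ such that selecting the ascending component with probability $\frac12+\varepsilon_t$ gives $k_t\to\infty$ almost surely, from every initial state.*

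*Proof.* For $j\ge3$, let $Q_j$ be the kernel with constant bias $\varepsilon=1/j$. The ratio $\theta_k$ of its down and up probabilities tends to $(j-2)/(j+2)<1$. Hence
$$h_j(k)=\sum_{l\ge k}\ \prod_{s=3}^{l}\theta_s$$
is finite, decreases strictly to zero, and satisfies $Q_jh_j\le h_j$, with equality for $k\ge3$. As in the previous proof, the $Q_j$ chain tends to infinity. Started at $k$, it ever enters $[2,j]$ with probability at most $h_j(k)/h_j(j)$. Choose $N_j$ so that this is at most $2^{-j}$ for $k\ge N_j$.

Put $T_3=0$. Given $T_j$, choose $T_{j+1}>T_j$ so that
$$
Q_j^{\,T_{j+1}-T_j}\big(k,[N_{j+1},\infty)\big)\ge1-2^{-j}
$$
for each of the finitely many $k\le T_j+j$. Set $\varepsilon_t=1/j$ for $T_j<t\le T_{j+1}$.

For $j\ge\max(k_0,3)$ we have $k_{T_j}\le T_j+j$. The probability that $k_t\le j+1$ for some $t\in[T_{j+1},T_{j+2}]$ is then at most $2^{-j}+2^{-j-1}$. The Borel–Cantelli lemma completes the proof. ∎

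The hypotheses hold for the Metropolis and Gibbs updates of any positive target with $\pi(k+1)/\pi(k)\to1$. This includes Example 3.1 of Łatuszyński et al. (2013), whose sequence $a_n$ is $4/\varepsilon_n$. Some choice of that sequence therefore gives escape with probability one. This answers the question in their Remark 3.3, in the existence form posed by Li and Rosenthal (2018).

## 6. Discussion

The appendix of LYHN sets out to compare $\mu_t$ with the law $\mu_0P^t$ of the fixed sampler, but integrates both against the marginals of the adaptive sampler. It therefore addresses only the one-step error $\|\mu_t-\mu_{t-1}P\|$. Łatuszyński et al. (2013) point to the same slip in Levine and Casella (2006). One-step errors can accumulate, and (E) is exactly the condition under which they do no harm.

In practice, an estimation error of order $t^{-1/2}$ just misses condition (c′), so (c) will usually be the more useful criterion. Both are proved here only for fixed proposals. When the proposals adapt, (E) must be checked separately, except in the uniformly ergodic case of Theorem 4.1.

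## Appendix A. Convergence proofs

In all three settings, (E) is necessary: if $\|\mu_t-\pi\|\to0$, then $\limsup_t\mu_t(A_n)=\pi(A_n)$.

For sufficiency, we use (E) in the form
$$
\lim_n\limsup_t\mu_t(\phi_n)=0\quad\text{if }0\le\phi_n\le1\text{ and }\phi_n\to0\ \ \pi\text{-a.e.} \tag{A.1}
$$
This follows from $\mu_t(\phi_n)\le\varepsilon+\mu_t\{\phi_n>\varepsilon\}$ and $\pi\{\phi_n>\varepsilon\}\to0$.

Let $\mathcal F_t$ be the history through iteration $t$, and let $K_t$ be the conditional law of $X^{(t)}$ given $\mathcal F_{t-1}$. Put
$$e_t=\mathbb E\|K_t-P(X^{(t-1)},\cdot)\|.$$
Taking expectations gives $\|\mu_t-\mu_{t-1}P\|\le e_t$. Markov kernels do not increase total variation distance, so
$$
\|\mu_{t+n}-\pi\|\le\sum_{s=t+1}^{t+n}\|(\mu_s-\mu_{s-1}P)P^{t+n-s}\|+\|\mu_tP^n-\pi\|
\le\sum_{s=t+1}^{t+n}e_s+\mu_t(m_n).
$$
Whenever $e_t\to0$, it follows that
$$
\limsup_t\|\mu_t-\pi\|\le\limsup_t\mu_t(m_n)\quad\text{for every }n. \tag{A.2}
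$$
Under (E) and ergodicity, the right side tends to zero by (A.1). For Theorems 3.1, 4.1 and 4.2 it thus remains to show that $e_t\to0$.

**Proof of Theorems 3.1 and 4.1.** Averaging over the draws made at iteration $t$ gives
$$
\|K_t-P(X^{(t-1)},\cdot)\|\le|\mathbf a^{(t)}-\mathbf a|+\int|g^{(t)}-g|\,d\gamma,
$$
where the last term is absent for Theorem 3.1. The right side tends to zero almost surely by Scheffé's lemma, so $e_t\to0$ by bounded convergence. If $P$ is uniformly ergodic, (A.2) gives convergence directly. ∎

**Proof of Theorem 4.2.** Assume (E), and write $w=\pi(y)/\pi(x)$. For $|\gamma'-\gamma|\le r$, condition (d) gives
$$
|\tilde q_i(x,y;\gamma')-\tilde q_i(x,y;\gamma)|\le\min\Big\{(1+w)\,\omega(r),\ \ w\,[q_i(x\mid y;\gamma)+\omega(r)]\Big\}. \tag{A.3}
$$
The first bound holds because a minimum changes by no more than the largest change in its arguments. The second holds because it dominates both nonnegative terms on the left. Both terms vanish for $y\notin S$. By Fubini's theorem, for $x$ outside a fixed null set, (A.3) holds for almost every $y(i)$.

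For $\pi$-almost every $x$, both $w$ and $w\,q_i(x\mid y;\gamma)$ are integrable in $y(i)$. Indeed, $\int\pi(y)\,dy(i)$ is a marginal density, and $\iint\pi(y)q_i(x\mid y;\gamma)\,dy(i)\,dx=1$.

Integrate the right side of (A.3) over $y(i)$, sum over $i$, and truncate at one. Call the result $\Delta_r(x)$, with $\Delta_r=1$ on the exceptional null set. By dominated convergence, $\Delta_r\to0$ $\pi$-almost everywhere as $r\to0$. By (1),
$$
e_t\le\mathbb E|\boldsymbol\alpha^{(t)}-\boldsymbol\alpha|+\Pr(|\gamma^{(t)}-\gamma|>r)+\mu_{t-1}(\Delta_r).
$$
Let $t\to\infty$, then let $r\to0$ and use (A.1). This gives $e_t\to0$. ∎

**Proof of Theorem 3.2 under (c).** Choose $\varepsilon>0$ with $(1+\varepsilon)\lambda<1$, and fix $\eta>0$. Since $\mathbf a^{(t)}\to\mathbf a$ almost surely and $V$ is finite, there are $T$ and $R$ such that each of the decreasing events
$$
G_t=\big\{V(X^{(T)})\le R,\ \ a_i^{(s)}\le(1+\varepsilon)a_i\text{ for all }i\text{ and }T<s\le t\big\},\qquad t\ge T,
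$$
has probability at least $1-\eta$. For $t>T$, the event $G_t$ lies in $\mathcal F_{t-1}$, and on it $K_t\le(1+\varepsilon)P(X^{(t-1)},\cdot)$. Hence $W_t=\mathbb E[V(X^{(t)});G_t]$ satisfies
$$
W_T\le R,\qquad W_t\le(1+\varepsilon)(\lambda W_{t-1}+b),
$$
and so $B=\sup_tW_t$ is finite. By (2), $\mu_t(m_n)\le\eta+CB\rho^n$ for $t\ge T$. We already know that $e_t\to0$, so (A.2) applies. Let $n\to\infty$ and then $\eta\to0$. ∎

**Proof of Theorem 3.2 under (c′).** The law of $(X^{(0)},I_1,X^{(1)},\dots,I_t,X^{(t)})$ has density
$$L_t=\prod_{s\le t}\frac{a^{(s)}_{I_s}}{a_{I_s}}$$
with respect to its law under the fixed sampler. Under the adaptive law, the $s$th factor has conditional mean
$$
\sum_i\frac{(a_i^{(s)})^2}{a_i}=1+\chi_s,\qquad\text{where }\chi_s=\sum_i\frac{(a_i^{(s)}-a_i)^2}{a_i}.
$$
Thus $L_t/\prod_{s\le t}(1+\chi_s)$ is a nonnegative martingale, and its paths are almost surely bounded. By (c′), $\sum_s\chi_s<\infty$, so $L^*=\sup_tL_t$ is almost surely finite. For every $A$ and $R$,
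$$
\mu_t(A)\le\Pr(L^*>R)+\Pr(X^{(t)}\in A,\ L_t\le R)\le\Pr(L^*>R)+R\,\mu_0P^t(A).
$$
Ergodicity gives $\mu_0P^t(A)\to\pi(A)$. Take $A=A_n$ with $\pi(A_n)\to0$, and let $t$, $n$ and $R$ tend to infinity in that order. This proves (E), and Theorem 3.1 applies. ∎

## References

Chimisov, C., Łatuszyński, K., Roberts, G.O., 2018. Adapting the Gibbs sampler. arXiv:1801.09299.

Chotard, A., 2026. Ergodicity of an adaptive MCMC sampler under a probability bound. arXiv:2602.06568.

Fort, G., Moulines, E., Priouret, P., 2011. Convergence of adaptive and interacting Markov chain Monte Carlo algorithms. Ann. Statist. 39, 3262–3289.

Kabanov, Yu.M., Liptser, R.Sh., Shiryaev, A.N., 1977. On the question of absolute continuity and singularity of probability measures. Math. USSR Sb. 33, 203–221.

Kakutani, S., 1948. On equivalence of infinite product measures. Ann. of Math. 49, 214–224.

Łatuszyński, K., Roberts, G.O., Rosenthal, J.S., 2013. Adaptive Gibbs samplers and related MCMC methods. Ann. Appl. Probab. 23, 66–98.

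Levine, R.A., Casella, G., 2006. Optimizing random scan Gibbs samplers. J. Multivariate Anal. 97, 2071–2100.

Levine, R.A., Yu, Z., Hanley, W.G., Nitao, J.J., 2005. Implementing componentwise Hastings algorithms. Comput. Statist. Data Anal. 48, 363–389.

Li, Y., Rosenthal, J.S., 2018. A divergent random walk on stairs. arXiv:1808.10121.

Meyn, S.P., Tweedie, R.L., 1993. Markov Chains and Stochastic Stability. Springer, London.

Roberts, G.O., Rosenthal, J.S., 2007. Coupling and ergodicity of adaptive Markov chain Monte Carlo algorithms. J. Appl. Probab. 44, 458–475.
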